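# THE COMPUTATIONAL PRICE OF STOCHASTIC CONSTRAINTS IN SAMPLING LAWS WITH COMMON RANDOM NUMBERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study selection of the best feasible system under $m$ stochastic constraints when any subset of the systems may share a random-number seed. We ask what fraction of the optimal large-deviations rate a polynomial-time sampling law can guarantee, assuming NP $\not\subseteq$ BPP.

For normal output with known covariance, the threshold is $1/(m+1)$ on regular instances, meaning those whose variances, inverse covariance and gaps obey fixed bounds. Every smaller fraction is attainable, and no larger fraction is attainable once the bounds are loose enough. For feasibility determination the threshold is $1/m$, with no regularity condition. On regular instances and at high confidence, the same factors separate efficient sequential procedures from optimal ones. For general finitely supported output, no constant fraction can be guaranteed.

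## 1 INTRODUCTION

A sampling law divides a simulation budget among finitely many systems so that the probability of false selection decays as fast as possible. For independently simulated systems, such laws were derived by Glynn and Juneja (2004) for an objective alone, by Szechtman and Yücesan (2008) for constraints alone, and by Hunter and Pasupathy (2010, 2013) for both.

Hunter and Pasupathy (2010) observed that, in their setting, the constraint did not make the optimal law harder to compute. They also asked about closed forms, dependent outputs and multiple constraints. Pujowidianto et al. (2012) and Pasupathy et al. (2015) answered those questions for large sets of independent systems.

Analysts often use common random numbers (CRN), which make the systems dependent. A sampling law must then say which systems share each seed. A constraint also acquires a second role, because every output of one system is a potential control variate for the others. We show that constraints now do make the problem harder, and we determine by how much. Call the ratio of the optimal rate to the attained rate the *loss* of a law. Table 1 gives the results.

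**Table 1:** The infimum of the losses that polynomial-time algorithms can guarantee under CRN with $m$ constraints, assuming NP $\not\subseteq$ BPP. Starred entries refer to regular instances (Assumption 3).

| Output | Optimization | Feasibility | Constrained optimization |
|---|---|---|---|
| Normal, known covariance | $1^*$ | $m$ | $(m+1)^*$ |
| General, finite support | unbounded | unbounded | unbounded |

Without regularity, the normal constrained entry lies between $m+1$ and $m+1+2\sqrt{(m+1)/\pi}$. The hardness in the normal row holds even when the objective and the constraints are mutually independent. It disappears, asymptotically on regular instances, when all outputs have the same correlation pattern across systems. In that case we give a closed-form law.

Earlier work on CRN includes the allocation of Fu et al. (2007) for sample means, the constrained selection procedures of Healey, Andradóttir, and Kim (2014), and the unconstrained sample-size bounds of Saad, Blanchard, and Verzelen (2023). Our estimator is the multilevel estimator of Schaden and Ullmann (2020). Croci, Willcox, and Wright (2023) extend it to several outputs and optimize it by a semidefinite program with one variable per subset, which has exponential size. They describe the integer version of that problem as NP-hard. We know of no earlier approximation threshold for the constrained allocation problem.

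### 1.1 Problem Statement

System $i\in\{1,\dots,r\}$ has objective value $h_i=E[H_i]$ and constraint values $g_{ij}=E[G_{ij}]$, $j=1,\dots,m$. It is feasible if $g_{ij}\ge\gamma_j$ for all $j$. We treat two problems.

- **(C)** Return the feasible system with least $h_i$, or "none" if no system is feasible. The case $m=0$ is unconstrained optimization.
- **(F)** Return the set of feasible systems, where $m\ge1$.

Simulating one system on one seed costs one unit and returns all of that system's outputs. As in the cited work, a sampling law is computed from the true parameters. Section 6 treats unknown means.

### 1.2 Organization

Section 2 fixes notation and assumptions, and Section 3 derives the rate function. Section 4 constructs the sampling laws, and Section 5 proves the matching hardness results. Section 6 treats sequential procedures, and Section 7 concludes.

## 2 PRELIMINARIES

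Let $q$ be the number of outputs per system. In (F), put $X_i=(G_{i1},\dots,G_{im})$, so that $q=m$. In (C), put $X_i=(-H_i,G_{i1},\dots,G_{im})$, with the first coordinate indexed by $0$, so that $q=m+1$. The following assumption holds everywhere except in Section 5.3.

**Assumption 1.** *On each seed, $X=(X_1,\dots,X_r)\sim N(\mu,\Sigma)$, where $\Sigma$ is known and positive definite. Different seeds are independent.*

Call a mean vector *stable* if the answer is constant in a neighborhood of it.

**Assumption 2.** *The vector $\mu$ is stable. In (C), some system is feasible, and the best feasible system is labeled 1.*

An estimate $x$ of $\mu$ gives a wrong answer only if it lies in one of the following *error regions*.

- In (C), the regions are $\{x_{i0}\ge x_{10},\ x_{ij}\ge\gamma_j\ \forall j\ge1\}$ for $i\ne1$, and $\{x_{1j}\le\gamma_j\}$ for $j\ge1$.
- In (F), they are $\{x_{ij}\ge\gamma_j\ \forall j\}$ for infeasible $i$, and $\{x_{ij}\le\gamma_j\}$ for feasible $i$ and each $j$.

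Stable vectors with a different answer are dense in each region. We also use an auxiliary problem (C′), whose regions are those of (C) with $x_{10}$ replaced by the constant $\mu_{10}$.

Index the regions by $a=1,\dots,k$, where $k\le qr$, and write
$$A_a=\{x:D_a(x-\mu)\ge\Delta_a\}.$$
The entries of $\Delta_a$ are the *gaps*, namely $h_i-h_1$, $\gamma_j-g_{ij}$ or $g_{ij}-\gamma_j$. At least one entry is positive. The next assumption is used only where stated.

**Assumption 3 ($\chi$-regularity).** *All variances are at most $\chi$, $\Sigma\succeq I/\chi$, and the largest entry of each $\Delta_a$ lies in $[1/\chi,\chi]$.*

For a nonempty set $S$ of systems, let $W_S$ be the inverse covariance matrix of their outputs, padded with zeros. Write $\|d\|_M^2=d^\top Md$. Then
$$\|d\|_{W_S}^2=\max_{v\ne0\text{ supported on }S}\frac{(v^\top d)^2}{v^\top\Sigma v},\qquad W_S\preceq\Sigma^{-1},\qquad \operatorname{tr}(\Sigma W_S)=q|S|.\tag{1}$$
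If $X=\mu+\Psi\xi$ with $\xi$ standard normal, then (1) and the Cauchy–Schwarz inequality give
$$\|d\|_{W_S}\le|y|\quad\text{whenever $d$ and $\Psi y$ agree on the outputs of $S$.}\tag{2}$$

In statements about running time, the data are rational and $m$, $\chi$ and the accuracy are fixed. Numerical steps are carried out to polynomially many bits.

## 3 RATE FUNCTION OF PROBABILITY OF FALSE SELECTION

A *design* is a family $\alpha=(\alpha_S)$ of nonnegative weights. Its cost and information matrix are
$$c(\alpha)=\sum_S|S|\alpha_S,\qquad M(\alpha)=\sum_S\alpha_SW_S.$$
Given a budget $n$, we simulate each set $S$ on its own $\lfloor n\alpha_S/c(\alpha)\rfloor$ seeds. Let $M_n$ be the sum of $W_S$ over all these seeds. We return the answer at the generalized least squares estimate $\hat\mu=M_n^{-1}\sum_{\text{seeds}}W_SX$. Let FS denote the event that this answer is wrong.

**Lemma 1.** *If the design simulates every system, then*
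$$-\lim_{n\to\infty}\frac1n\log P\{FS\}=z(\alpha):=\min_a\inf_{x\in A_a}\frac{\|x-\mu\|^2_{M(\alpha)}}{2c(\alpha)}.$$

*Proof.* We have $\hat\mu\sim N(\mu,M_n^{-1})$ and $M_n/n\to M(\alpha)/c(\alpha)\succ0$. By the Gärtner–Ellis theorem, $\hat\mu$ obeys a large deviations principle with the displayed quadratic as its rate function. The set of estimates giving a wrong answer contains the interior of each $A_a$ and lies in $\bigcup_aA_a$. Each $A_a$ is the closure of its interior. ∎

Call $\alpha$ *valid* if $\|x-\mu\|_{M(\alpha)}\ge1$ on every region, and let $N^*$ be the least cost of a valid design. By scaling, the optimal rate is $z^*=1/(2N^*)$. The loss of $\alpha$ is $z^*/z(\alpha)$, which is at most $c(\alpha)/N^*$ when $\alpha$ is valid.

Validity can be witnessed by one linear functional per region. Define the set of *certificates*
$$\mathcal V_a=\{D_a^\top\theta:\ \theta\ge0,\ \theta^\top\Delta_a=1\}.$$

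**Lemma 2.** *Let $M\succeq0$. Then $\|x-\mu\|_M\ge1$ on $A_a$ if and only if $M\succeq vv^\top$ for some $v\in\mathcal V_a$.*

*Proof.* Every $v\in\mathcal V_a$ has $v^\top(x-\mu)\ge1$ on $A_a$, which proves sufficiency.

Conversely, the quadratic $\|d\|_M^2$ attains a minimum $\rho\ge1$ on the polyhedron $\{D_ad\ge\Delta_a\}$. At a minimizer, the Karush–Kuhn–Tucker conditions give $Md=D_a^\top\theta$ with $\theta\ge0$ and $\theta^\top\Delta_a=\rho$. Thus $v=Md/\rho$ lies in $\mathcal V_a$. By Cauchy–Schwarz, $(v^\top y)^2\le\|y\|_M^2/\rho\le\|y\|_M^2$ for all $y$. ∎

Any choice of one certificate per region is linearly independent. Indeed, the certificate of a competitor in (C) or (C′), or of an infeasible system in (F), is nonzero on a system that no other certificate involves. The remaining certificates are multiples of distinct coordinate vectors.

## 4 ALLOCATION STRATEGY

We first give a law for arbitrary covariance, and then a closed form for a structured case.

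### 4.1 General Allocation Framework

For a positive definite $k\times k$ matrix $K$, define
$$T(K)=\min\{\operatorname{tr}(KY^{-1}):\ Y\succ0,\ Y_{aa}\le1\ \forall a\}.$$
For $B\subseteq\{1,\dots,k\}$, let $K_B$ be the principal submatrix, and let $K_B^{-1}$ be its inverse padded with zeros.

The next lemma combines two known facts, both of which we reprove. Its fixed-point equation appears in work on private matrix factorization (Denisov et al. 2022). Its determinantal identity is Theorem 1 of Mutný, Dereziński, and Krause (2020).

**Lemma 3.** *There is a positive diagonal matrix $\Lambda$ with $\operatorname{tr}\Lambda=T(K)$ such that $P=\Lambda^{1/2}K\Lambda^{1/2}$ satisfies $(P^{1/2})_{aa}=\Lambda_{aa}$ for all $a$. For $B\neq\emptyset$, put*
$$w_B=\frac{\det P_B}{\pi}\int_0^\infty\frac{t^{k-|B|-1/2}}{\det(P+tI)}\,dt.\tag{3}$$
*Then $\sum_Bw_BK_B^{-1}=Y^{-1}$ for a matrix $Y$ with unit diagonal, and*
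$$\sum_{B\ni a}w_B=\Lambda_{aa},\qquad w_+:=\sum_Bw_B\le2\sqrt{T(K)\max_aK_{aa}/\pi}.$$

*Proof.* A minimizer $Y$ exists, because the feasible set is bounded and the objective diverges at singular matrices. The off-diagonal entries are unconstrained, so the negative gradient $\Lambda=Y^{-1}KY^{-1}$ is diagonal. It is positive definite, so every constraint $Y_{aa}\le1$ is active. From $K=Y\Lambda Y$ we get $P^{1/2}=\Lambda^{1/2}Y\Lambda^{1/2}$ and $T(K)=\operatorname{tr}(Y\Lambda)=\operatorname{tr}\Lambda$.

Differentiating $\det(P+tI)=\sum_Bt^{k-|B|}\det P_B$ with respect to $P$ gives
$$\sum_{B\ne\emptyset}\frac{t^{k-|B|}\det P_B}{\det(P+tI)}P_B^{-1}=(P+tI)^{-1}.$$
Integrating against $t^{-1/2}dt/\pi$ gives $\sum_Bw_BP_B^{-1}=P^{-1/2}$. Multiplying on both sides by $\Lambda^{1/2}$ gives $\sum_Bw_BK_B^{-1}=Y^{-1}$.

Since $(KK_B^{-1})_{aa}$ is the indicator of $a\in B$, we have $\sum_{B\ni a}w_B=(KY^{-1})_{aa}=\Lambda_{aa}$. Finally,
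$$w_+=\frac1\pi\int_0^\infty\Big(1-\frac1{\det(I+P/t)}\Big)\frac{dt}{\sqrt t}\le\frac1\pi\int_0^\infty\big(1-e^{-\operatorname{tr}P/t}\big)\frac{dt}{\sqrt t}=2\sqrt{\frac{\operatorname{tr}P}{\pi}},$$
and $\operatorname{tr}P=\sum_a\Lambda_{aa}K_{aa}$. ∎

On large regular instances, the objective value of the best system may be treated as known.

**Lemma 4.** *Under Assumption 3, $N^*=\Theta(r)$ in each of (F), (C) and (C′). For large $r$, a valid design of cost $N$ for either of (C) and (C′) can be turned into a valid design of cost $N(1+O(r^{-1/4}))$ for the other, by rescaling it and adding singletons. The constants depend only on $q$ and $\chi$.*

*Proof.* Let $\bar\alpha_i=\sum_{S\ni i}\alpha_S$. A vector $d$ supported on system $i$ satisfies
$$\|d\|_{M(\alpha)}^2\le\chi\bar\alpha_i|d|^2.\tag{4}$$
For each $i\ne1$, some such $d$ with $|d|^2\le q\chi^2$ puts $\mu+d$ in a region. Hence every valid design has $\bar\alpha_i\ge1/(q\chi^3)$.

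Conversely, if $\{i\}$ has weight at least $4\chi^3$, then $\|d\|_{M(\alpha)}<1$ forces $|d_{ij}|<1/(2\chi)$ for all $j$, by (1). Giving every singleton this weight therefore yields a valid design. So $N^*=\Theta(r)$.

Now let $\alpha$ be valid for one of (C) and (C′), with cost $N$. Call $i$ heavy if $\bar\alpha_i>r^{1/4}$, and put $\rho=\chi r^{-1/4}$. Form $\alpha'$ by multiplying $\alpha$ by $(1-\rho)^{-2}$, adding weight $r^{3/4}$ to $\{1\}$, and adding weight $4\chi^3$ to each heavy singleton. At most $Nr^{-1/4}$ systems are heavy, so the cost is as claimed.

The regions $\{x_{1j}\le\gamma_j\}$ are common to both problems. Suppose then that $\|d\|_{M(\alpha')}<1$ and that $\mu+d$ lies in the region of a competitor $i$ in the other problem. We have $|d_{10}|<\sqrt\chi\,r^{-3/8}\le1/(2\chi)$, so the second paragraph shows that $i$ is not heavy. Raising $d_{i0}$ by $|d_{10}|$ moves $\mu+d$ into the region of $i$ in the original problem. By (4), the new vector has $M(\alpha)$-norm less than $(1-\rho)+\rho=1$. This contradicts the validity of $\alpha$. ∎

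**Theorem 1.** *Fix $m$ and $\varepsilon>0$. Under Assumptions 1 and 2, an algorithm with polynomial expected running time lists a valid design that has $O(r^3)$ sets and cost at most $(1+\varepsilon)\rho N^*$, where*

*(a) $\rho=m$ in (F);*

*(b) $\rho=m+1+2\sqrt{(m+1)/\pi}$ in (C);*

*(c) $\rho=m+1$ in (C), if Assumption 3 holds with a fixed $\chi$.*

*Proof.* Solve the relaxation
$$\min t\quad\text{s.t.}\quad\operatorname{tr}(\Sigma M)\le qt,\quad M\preceq t\Sigma^{-1},\quad M\succeq v_av_a^\top,\ v_a\in\mathcal V_a\ \ \forall a.$$
By Schur complements, this is a semidefinite program of polynomial size. By (1) and Lemma 2, each valid design gives a feasible point with $t=c(\alpha)$. Hence the optimal $t$ is at most $N^*$.

Let $V$ have the optimal $v_a$ as columns, and put $K=V^\top\Sigma V\succ0$. Since $v_av_a^\top\preceq t\Sigma^{-1}$, we have $K_{aa}\le t$. For any $M'\succ M$, the matrix $Y'=V^\top M'^{-1}V$ has diagonal at most 1, and $M'\succeq VY'^{-1}V^\top$. Thus $\operatorname{tr}(\Sigma M')\ge\operatorname{tr}(KY'^{-1})\ge T(K)$. Letting $M'\to M$ gives $T(K)\le qt$.

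Let $S(B)$ be the set of systems involved in the certificates indexed by $B$. For each $B$, add the weight $w_B$ of (3) to $S(B)$. By (1), $W_{S(B)}\succeq VK_B^{-1}V^\top$. The resulting design therefore satisfies
$$M(\alpha)\succeq VY^{-1}V^\top\succeq v_av_a^\top,$$
where the last step uses $Y_{aa}=1$. It is valid by Lemma 2.

In (F) and (C′) we have $|S(B)|\le|B|$, so the cost is at most $T(K)\le qN^*$. In (C) we have $|S(B)|\le|B|+1$, which adds at most $w_+\le2t\sqrt{q/\pi}$. This gives the factors in (a) and (b).

To shorten the list of sets, note that $\Pi_B=K^{1/2}K_B^{-1}K^{1/2}$ is an orthogonal projection of rank $|B|$. Draw $\nu=\lceil2k^3/\varepsilon^2\rceil$ independent sets from the distribution $w/w_+$, and give each the weight $w_+/\nu$. Given its size, a set has probability proportional to $\det P_B$, so a draw takes polynomial time (Kulesza and Taskar 2012).

The error in $\sum_Bw_B\Pi_B$ has mean squared Frobenius norm at most $kw_+^2/\nu$. With probability at least $1/2$, its norm is therefore at most $\varepsilon w_+/k$. Repeat until this occurs, and then add weight $\varepsilon w_+/k$ to $B=\{1,\dots,k\}$, whose projection is $I$. This restores validity. Since $w_+\le T(K)$, the cost bounds grow by a factor of at most $1+2\varepsilon$, and we rescale $\varepsilon$.

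For (c), apply the construction to (C′) and use Lemma 4 in both directions. When $r$ is below a constant, solve instead the exact program given by Lemma 2, with one variable per subset. ∎

The factor $q$ has a simple source. The relaxation credits each simulation with $q$ useful outputs, while the law may use only one. Section 5 shows that, in the worst case, the others cannot be exploited efficiently.

### 4.2 Closed-Form Allocation for a Shared Correlation Pattern

Call the covariance *separable* if $X_i=\mu_i+\Phi_iZ_i$, where $\operatorname{Cov}(Z_i,Z_l)=R_{il}I_q$ for a correlation matrix $R$. The dependence among one system's outputs is unrestricted, and $R=I$ gives independent systems.

Let $m\ge1$. In (F) and (C′), each region concerns a single system. Define the *score* $J_i$ as the infimum of $\frac12|\Phi_i^{-1}(x_i-\mu_i)|^2$ over the regions of system $i$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $m\ge1$, and the covariance is separable. Put $K_{il}=R_{il}/\sqrt{J_iJ_l}$. In (F) and (C′), $z^*=1/T(K)$, and the design $\alpha_S=w_S$ of (3) is optimal. It gives system $i$ the fraction $\Lambda_{ii}/\operatorname{tr}\Lambda$ of the budget. In (C), under Assumption 3, this design has loss $1+O(r^{-1/4})$ after the adjustment of Lemma 4.*

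*Proof.* Let $\Phi$ be block diagonal with blocks $\Phi_i$, and put $M_0=\sum_S\alpha_SR_S^{-1}$. Then $M(\alpha)=\Phi^{-\top}(M_0\otimes I_q)\Phi^{-1}$. A design with positive rate simulates every system, so $M_0\succ0$.

Minimizing $\|d\|^2_{M(\alpha)}$ over all blocks except $d_i$ gives $|\Phi_i^{-1}d_i|^2/(M_0^{-1})_{ii}$. Put $Y^{-1}=\sum_S\alpha_SK_S^{-1}$. Then $Y_{ii}=(M_0^{-1})_{ii}/J_i$ and $c(\alpha)=\operatorname{tr}(KY^{-1})$. Hence
$$1/z(\alpha)=\operatorname{tr}(KY^{-1})\max_iY_{ii}\ge T(K).$$
Lemma 3 gives equality and the budget fractions. Lemma 4 gives the claim for (C). ∎

**Example 1.** If $R=I$, then $\Lambda_{ii}=1/J_i$. Each competitor receives effort inversely proportional to its score, as in Hunter and Pasupathy (2010, Example 1) and Pasupathy et al. (2015).

If instead all scores equal $J$ and all correlations equal $\varrho\in[0,1)$, then a multiple of $K^{1/2}$ satisfies the optimality condition of the convex program $T(K)$. This gives
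$$T(K)=\frac{\big(\sqrt{1+(r-1)\varrho}+(r-1)\sqrt{1-\varrho}\big)^2}{rJ}.$$
As $\varrho$ goes from 0 to 1, the optimal rate in (F) rises from $J/r$ to $J$.

## 5 HARDNESS OF BETTER ALLOCATION

We build instances in which some systems carry the noise of $q$ other systems, hidden by masks. Removing the masks cheaply requires solving an NP-hard problem. The masks adapt the secret sharing scheme of Shamir (1979). The random labeling argument in Lemma 5 is standard for Label Cover (see Arora et al. 1997).

### 5.1 A Common Construction

An instance of Label Cover is a bipartite graph with edge set $\mathcal E$, a set of $\kappa$ labels, and a set of allowed label pairs for each edge. A labeling of the vertices satisfies an edge if it gives the endpoints an allowed pair. We use the following theorem (Arora et al. 1998; Raz 1998; see Feige 1998 for bounded degrees).

> For every $\eta>0$ there are constant bounds on $\kappa$ and on the degrees for which it is NP-hard to distinguish YES instances, where some labeling satisfies every edge, from NO instances, where no labeling satisfies more than an $\eta$ fraction of the edges.

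Fix an integer $q\ge2$ and a small $\varepsilon$ such that $1/\varepsilon$ is an integer at least $q$. Put $\theta=4q/\varepsilon^2$ and $\eta=\varepsilon/(2\theta^2)$. Delete isolated vertices, and replace each edge by $1/\varepsilon$ parallel copies. By taking disjoint copies of the graph, we may assume that $L=|\mathcal E|$ is as large as we wish.

A *slot* $s$ is a vertex $u$ together with a label. Its dimension is the integer $k_s=\varepsilon\deg(u)$. There are three kinds of system.

- There is a *target* $(e,j)$ for each edge $e$ and each of $q$ indices $j$.
- There is a *probe* for each edge and each of its allowed label pairs. It touches the two corresponding slots.
- There are $k_s$ *keys* for each slot $s$. Each touches only $s$.

Probes and keys are called *helpers*. In (C) we also add a system 1. With $c_0=\varepsilon/(q+\kappa^2+2\kappa+1)$, the number of systems satisfies $c_0r\le\varepsilon L$.

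Number the helpers touching a slot $s$. If helper $i$ has number $\nu$, give it the vector $\varphi_{is}=(1,\nu,\dots,\nu^{k_s-1})$. Any $k_s$ of these vectors are linearly independent.

Let $S$ be a set of systems.

- A slot $s$ is *open* in $S$ if more than $k_s$ members of $S$ touch it.
- $S$ *exposes* an edge $e$ if it contains a probe of $e$ whose two slots are open. Write $\mathcal E(S)$ for the set of exposed edges. It increases with $S$.
- $S$ *reveals* $(e,j)$ if it contains that target or exposes $e$.

**Lemma 5.** *In a YES instance, some set $S_0$ of $(1+2\varepsilon)L$ helpers contains, for every edge, a probe and all keys of its two slots. In a NO instance, there is a set $\mathcal E'$ of at least $(1-\varepsilon)L$ edges such that every $S$ reveals at most $|S|$ pairs $(e,j)$ with $e\in\mathcal E'$.*

*Proof.* In a YES instance, take the $L$ probes and $2\varepsilon L$ keys that agree with a satisfying labeling.

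In a NO instance, first consider a set $S$ of at most $qL$ helpers. Let $\omega(u)$ be the number of open slots at $u$. Counting touches gives $\sum_u\omega(u)\,\varepsilon\deg(u)\le2qL$, that is,
$$\sum_{uu'\in\mathcal E}\big(\omega(u)+\omega(u')\big)\le2qL/\varepsilon.$$
So at most $\varepsilon L/2$ edges have $\omega(u)+\omega(u')>\theta$. At each vertex with an open slot, choose one uniformly at random and use its label. Each remaining exposed edge is satisfied with probability at least $\theta^{-2}$, so there are at most $\theta^2\eta L=\varepsilon L/2$ of them. Thus $|\mathcal E(S)|\le\varepsilon L$.

Let $S^*$ maximize $q|\mathcal E(S)|-|S|$ over sets of helpers. The maximum is nonnegative, so $|S^*|\le qL$. Hence $\mathcal E'=\mathcal E\setminus\mathcal E(S^*)$ has at least $(1-\varepsilon)L$ edges. For any set $S$ of helpers, comparing $S^*$ with $S^*\cup S$ gives $q|\mathcal E(S)\cap\mathcal E'|\le|S|$. Adding any other system to $S$ reveals at most one more pair. ∎

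### 5.2 Normal Output

Let $j$ range over the $q$ outputs. Take independent standard normal variables $U_{ej}$ and $\xi_{ij}$, and independent standard normal vectors $Z_{sj}\in\mathbb R^{k_s}$. Define the outputs as follows.

| System $i$ and output | Noise | Gap |
|---|---|---|
| target $(e,j)$, output $j$ | $U_{ej}$ | $1$ |
| target $(e,j)$, output $j'\ne j$ | $\xi_{ij'}$ | $\varepsilon$ |
| probe of $e$ touching $s,s'$, output $j$ | $U_{ej}+\beta\varphi_{is}^\top Z_{sj}+\beta\varphi_{is'}^\top Z_{s'j}+\sigma\xi_{ij}$ | $\Delta_0$ |
| key of $s$, output $j$ | $\beta\varphi_{is}^\top Z_{sj}+\sigma\xi_{ij}$ | $\Delta_0$ |

The gap is $\gamma_j-g_{ij}$ for a constraint and $h_i-h_1$ for the objective, so all these systems are infeasible. In (C), system 1 has noise $\xi_{1j}$ and satisfies each constraint with slack $\Delta_0$.

Let $b\ge1$ bound the norms of all $\varphi_{is}$, and the operator norms of the inverses of all matrices formed from $k_s$ vectors at a slot $s$. Choose positive rational constants $\beta$, $\sigma$ and $\Delta_0\ge3$, in that order, so that
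$$(\kappa^2b/\beta)^2\le\varepsilon/q,\qquad2\sigma b^2\le\varepsilon\sqrt{c_0},\qquad c_0\Delta_0^2\ge\text{every variance}.$$
None of these constants depends on the size of the graph.

Write $X=\mu+\Psi\xi$, where $\xi$ collects all the variables that appear. The columns of $\Psi$ belonging to the $U_{ej}$ and $\xi_{ij}$ form a square matrix $\Psi_0$. Its inverse has bounded absolute row and column sums, and $\Sigma\succeq\Psi_0\Psi_0^\top$. The instance is therefore $\chi$-regular, with $\chi$ depending only on $q$ and $\varepsilon$.

**Lemma 6.** *In a YES instance with $L$ large, $N^*\le(1+3\varepsilon)^3L$.*

*Proof.* Let $\alpha$ put weight 1 on $S_0$ and weight $c_0$ on the set of all systems. Then $c(\alpha)\le(1+3\varepsilon)L$.

Fix a target $(e,j)$, and let $v$ be the coordinate vector of its output $j$. Take output $j$ of the probe of $e$ in $S_0$, and subtract the combination of keys that cancels both masks. This gives a vector $v'$ supported on $S_0$. The noise of $(v-v')^\top X$ has variance at most $\sigma^2(1+2b^4)\le\varepsilon^2c_0$. Hence $v'^\top X$ has standard deviation at most $1+\varepsilon$.

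If $\mu+d$ lies in the target's region in (F) or (C′), then (1) gives
$$1\le v^\top d\le(1+\varepsilon)\|d\|_{W_{S_0}}+\varepsilon\sqrt{c_0}\,\|d\|_{\Sigma^{-1}}\le(1+2\varepsilon)\|d\|_{M(\alpha)}.$$
On every other region, $\|d\|_{M(\alpha)}\ge1$ by the choice of $\Delta_0$. So $(1+2\varepsilon)^2\alpha$ is valid in (F) and (C′). Lemma 4 gives the bound for (C). ∎

Let $d^{ej}$ be the change in $X$ caused by raising $U_{ej}$ by 1 and raising each other noise variable of target $(e,j)$ by $\varepsilon$. Then $\mu+d^{ej}$ lies in that target's region. Put
$$N_0=\frac{q(1-\varepsilon)L}{1+2\varepsilon}.$$

**Lemma 7.** *In a NO instance, every design satisfies $\min_{e,j}\|d^{ej}\|_{M(\alpha)}^2\le c(\alpha)/N_0$. In particular, $N^*\ge N_0$.*

*Proof.* Fix $S$. We bound $\|d^{ej}\|^2_{W_S}$ in three cases.

1. If $S$ reveals $(e,j)$, then (2) gives the bound $1+(q-1)\varepsilon^2\le1+\varepsilon$.

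2. If $S$ contains neither the target nor a probe of $e$, then $d^{ej}$ vanishes on $S$ and the value is 0.

3. Otherwise the target is not in $S$, and each probe $i\in S$ of $e$ touches a slot $s(i)$ that is not open. Choose $y_i$ with $|y_i|\le b$ that has inner product 1 with $\varphi_{is(i)}$ and is orthogonal to the vectors of the other members of $S$ at that slot. Raising $Z_{s(i)j}$ by $y_i/\beta$ raises output $j$ of probe $i$ by 1 and changes no other output of $S$. Doing this for all such probes, of which there are at most $\kappa^2$, reproduces $d^{ej}$ on $S$. By (2), the value is at most $(\kappa^2b/\beta)^2\le\varepsilon/q$.

Among pairs with $e\in\mathcal E'$, the first case occurs at most $|S|$ times by Lemma 5. The third occurs at most $q|S|$ times. Hence
$$\sum_{e\in\mathcal E'}\sum_j\|d^{ej}\|_{W_S}^2\le(1+2\varepsilon)|S|.$$
Multiply by $\alpha_S$, sum over $S$, and divide by $q|\mathcal E'|$. ∎

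**Theorem 3.** *Consider (C) with $m\ge1$ and $q=m+1$, or (F) with $m\ge2$ and $q=m$. For every $\varepsilon_0\in(0,1)$ there is a $\chi$ such that approximating $z^*$ within the factor $q-\varepsilon_0$ is NP-hard on $\chi$-regular normal instances. This holds even when outputs with different indices $j$ are independent and all covariances are nonnegative. Unless NP $\subseteq$ BPP, no randomized polynomial-time algorithm lists a design with loss at most $q-\varepsilon_0$ on all these instances.*

*Proof.* The ratio of the bounds in Lemmas 7 and 6 tends to $q$ as $\varepsilon\to0$, and the construction has the stated covariance properties. The rate of a listed design is computable by convex quadratic programming. A design with loss at most $q-\varepsilon_0$ would therefore distinguish YES from NO. ∎

With a single constraint, a polynomial-time law must therefore give up essentially half of the optimal rate on some regular instances. With no constraint, Theorem 1(c) gives up essentially nothing.

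### 5.3 General Output

Now drop normality. The outputs lie in a known finite set, the seeds are independent, and the joint law on a seed is arbitrary. A decision rule is *consistent* if its error probability tends to zero under every law with stable means. The rate of a design is the supremum of $\liminf_n-n^{-1}\log P\{FS\}$ over consistent rules, and $z^*$ is the supremum over designs. In this setting, a single output can carry the noise of arbitrarily many systems.

**Theorem 4.** *For finitely supported output, in (F) with any $m\ge1$ and in (C) with any $m\ge0$, approximating $z^*$ within any constant factor is NP-hard. This holds even when each system has at most one random output, given as a table of boundedly many independent inputs. Unless NP $\subseteq$ BPP, no randomized polynomial-time algorithm lists a design with bounded loss.*

*Proof.* Use the construction of Section 5.1, where $q$ is now an arbitrary constant and $j=1,\dots,q$. Work in a prime field $\mathbb F$ whose order exceeds both $2^q$ and the number of helpers at any slot. Any $k_s$ vectors at a slot remain independent over $\mathbb F$.

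Let the $U_{ej}$ be Bernoulli$(1/4)$, let $Z_s$ be uniform on $\mathbb F^{k_s}$, and take all of these independent. Target $(e,j)$ has output $X_i=U_{ej}$. A key of $s$ reports $\varphi_{is}^\top Z_s$. A probe of $e$ reports
$$\textstyle\sum_j2^{j-1}U_{ej}+\varphi_{is}^\top Z_s+\varphi_{is'}^\top Z_{s'}.$$
A helper's output $X_i$ encodes its field element as a negative integer.

In (F), set $G_{i1}=X_i$ and $\gamma_1=1/2$. In (C), set $H_i=-X_i$, and add a system 1 with $X_1=1/2$. All other constraints are deterministic and strictly satisfied. Let $J$ be the relative entropy of Bernoulli$(1/2)$ with respect to Bernoulli$(1/4)$.

In a YES instance, use the design $\alpha$ from the proof of Lemma 6. All bits $U_{ej}$ can be decoded from the outputs of $S_0$. The rule checks the decoded bits against the targets' outputs on the seeds where every system is simulated. If they always agree, it estimates the targets' means from the bits decoded on the $S_0$ seeds. All other estimates are sample means, and the rule returns the answer at these estimates.

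This rule is consistent: under any law, decoding either is almost surely right or is caught with probability tending to one. Under the true law, the rule errs only if some decoded average reaches $1/2$. Chernoff's bound gives
$$z^*\ge\frac{J}{(1+3\varepsilon)L}.$$

Next, for any instance and design, define the efficiently computable quantity
$$\psi(\alpha)=\min_{e,j}\ \frac1{c(\alpha)}\sum_{S\text{ reveals }(e,j)}\alpha_S.$$
For a minimizing pair, let $Q$ be the law obtained by raising the mean of $U_{ej}$ to $p>1/2$. It has stable means and a different answer.

Suppose that $S$ does not reveal $(e,j)$. As in the third case of Lemma 7, the effect on $S$ of changing $U_{ej}$ is then reproduced by translating the $Z_s$. Translation preserves their uniform law, so the outputs of $S$ have the same law under $Q$ as under the true law $P$. If $S$ does reveal $(e,j)$, the relative entropy of its outputs is at most that of the single bit, which tends to $J$ as $p\downarrow1/2$.

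Let $A$ be the event that the rule returns the answer of $Q$. The relative entropy of all the data is at least $Q(A)\log(1/P(A))-\log2$, and $Q(A)\to1$ for a consistent rule. So the design has rate at most $J\psi(\alpha)$.

In a NO instance, Lemma 5 gives $\psi(\alpha)\le1/(q(1-\varepsilon)L)$. The two cases are thus separated by the factor $q(1-\varepsilon)/(1+3\varepsilon)$, which is arbitrarily large. Evaluating $\psi$ at a design with smaller loss would distinguish them. ∎

## 6 SAMPLE SIZES OF SEQUENTIAL PROCEDURES

We return to normal output and show that the barrier is not specific to static laws. A *procedure* knows $\Sigma$ but not $\mu$. It chooses system–seed pairs adaptively, may return to earlier seeds, and stops after $\tau$ simulations.

A procedure is *$\delta$-correct* if, at every stable mean vector, it stops with a wrong answer with probability at most $\delta$. Write $\ell=\log(1/\delta)$. It is *efficient* if the expected computing time for its first $t$ simulations is polynomial in $t$, $\ell$ and the input size.

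Part (a) below is the usual change of measure (Chernoff 1959; Kaufmann, Cappé, and Garivier 2016). Part (b) estimates and then verifies, in the spirit of Kiefer and Sacks (1963).

**Theorem 5.** *Fix $m$ and $\varepsilon_0\in(0,1)$, and consider (C) or (F) under Assumptions 1 and 2.*

*(a) For $\delta\le1/2$, every $\delta$-correct procedure has $E\tau\ge(\ell-1)/z^*$.*

*(b) Fix $\chi$. On all $\chi$-regular instances with $r$ large and $\ell\ge r^5$, one $\delta$-correct procedure has $E\tau\le(1+\varepsilon_0)\ell/z^*$, and an efficient $\delta$-correct procedure has $E\tau\le(q+\varepsilon_0)\ell/z^*$.*

*(c) Let $q\ge2$. There is a $\chi$ with the following property. If, for $\ell$ a fixed positive integer power of $r$, an efficient $\delta$-correct procedure has $E\tau\le(q-\varepsilon_0)\ell/z^*$ on all $\chi$-regular instances with $r$ large, then NP $\subseteq$ BPP.*

*Proof.* Let $\alpha_S(t)$ count the seeds on which exactly $S$ has been simulated after $t$ steps. Adding system $i$ to such a seed contributes a term to the log-likelihood ratio of $\mu$ against $\mu+d$. Under $\mu$, this term is conditionally normal, with variance $d^\top(W_{S\cup\{i\}}-W_S)d$ and mean equal to half its variance. Here $W_\emptyset=0$. The variances telescope, so the log-likelihood ratio is
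$$\tfrac12Q_t+\zeta_t,\qquad Q_t=\|d\|^2_{M(\alpha(t))},\tag{5}$$
where $\zeta_t$ is a martingale with conditionally normal increments and total conditional variance $Q_t$.

*(a)* Suppose that $E\tau<\infty$, and let $\mu+d$ be stable with a different answer. Optional stopping in (5) and the data-processing inequality give
$$\tfrac12\|d\|^2_{M(E\alpha(\tau))}\ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge\ell-1.$$
Such vectors are dense in the regions, and $c(E\alpha(\tau))\le E\tau$. Hence $z^*E\tau\ge\ell-1$.

*(b)* Fix a small $\eta>0$. Round $u=1,2,\dots$ uses fresh seeds and proceeds as follows.

1. Simulate every system on $p=\lceil u\sqrt\ell\rceil$ common seeds, and let $\tilde\mu$ be the average.
2. Choose a design $\tilde\alpha$ under which every vector with a different answer is at distance at least 1 from $\tilde\mu$. If $\tilde\mu$ satisfies Assumption 2 and is $2\chi$-regular, use Theorem 1. Otherwise use a multiple of the design that simulates all systems together. If $c(\tilde\alpha)>p$, go to the next round.
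3. Put $\lambda^2=2(\ell+u)/(1-\eta)^2$. Simulate each $S$ on $\lceil\lambda^2\tilde\alpha_S\rceil$ seeds, obtaining an estimate $\hat\mu$ with information matrix $\hat M$. If $\|\hat\mu-\tilde\mu\|_{\hat M}\le\eta\lambda$, stop and return the answer at $\tilde\mu$.

This procedure is efficient. The other procedure replaces Theorem 1 by an optimal design, which needs only $O(r^2)$ sets by Carathéodory's theorem.

If the answer at $\tilde\mu$ is wrong, then $\|\mu-\tilde\mu\|_{\hat M}\ge\lambda$. Stopping then requires a standard normal projection of $\hat\mu-\mu$ to be at least $(1-\eta)\lambda$, which has probability at most $e^{-\ell-u}$. Summing over $u$ proves $\delta$-correctness.

Now let $\mu$ be $\chi$-regular and $\ell\ge r^5$. All $o(1)$ terms below refer to $r\to\infty$ and are uniform in $u$. Call step 1 good if $\|\tilde\mu-\mu\|^2_{\Sigma^{-1}}\le\ell^{-1/4}$. By the chi-squared tail bound, it is bad with probability at most $2^{qr/2}e^{-u\ell^{1/4}/4}$. Step 3 always costs at most $\lambda^2p+O(r^4)$, so its expected cost on the bad event is $o(1)$.

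On the good event, an optimal valid design $\alpha^*$ for $\mu$ satisfies $\|\tilde\mu-\mu\|^2_{M(\alpha^*)}\le N^*\ell^{-1/4}=o(1)$, by (1) and Lemma 4. Thus $\tilde\mu$ has the same answer as $\mu$, and its optimal cost is at most $(1+o(1))N^*$. Each coordinate of $\tilde\mu-\mu$ is $o(1)$, so $\tilde\mu$ is $2\chi$-regular. If $\rho$ is the cost factor guaranteed in step 2, then step 3 costs at most $(1+o(1))\lambda^2\rho N^*$.

It follows that $\|\tilde\mu-\mu\|^2_{\hat M}=o(\lambda^2)$. Also $E\|\hat\mu-\mu\|^2_{\hat M}=qr=o(\lambda^2)$. So each round stops with probability $1-o(1)$, and round $u$ has expected cost at most $u(1+o(1))\,2\ell\rho N^*/(1-\eta)^2$. The rounds are independent, so
$$E\tau\le\frac{(1+o(1))\rho}{(1-\eta)^2}\,\frac{\ell}{z^*}.$$
Taking $\eta$ and the accuracy in Theorem 1 small enough proves (b).

*(c)* Use the instances of Section 5.2, and put $t_0=2\ell N_0(1-2\varepsilon)/(1+\varepsilon)^2$. For small $\varepsilon$, Lemma 6 gives $E\tau\le(1-\varepsilon_0/(2q))t_0$ in a YES instance. Markov's inequality then gives $P\{\tau\le t_0\}\ge\varepsilon_0/(2q)$.

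In a NO instance, consider the $qL$ shifts $d=(1+\varepsilon)d^{ej}$. Each $\mu+d$ is stable and has a different answer. By Lemma 7, if $\tau\le t_0$, then $Q_\tau\le2(1-2\varepsilon)\ell$ for at least one of these shifts.

Fix a shift. Let $A$ be the event that $\tau\le t_0$, this inequality holds, and the answer of $\mu$ is returned. By (5) and $\delta$-correctness at $\mu+d$,
$$P\{A,\ \zeta_\tau\le\varepsilon\ell\}\le e^{(1-\varepsilon)\ell}\delta=e^{-\varepsilon\ell}.$$
The martingale $\exp(\varepsilon\zeta_t/2-\varepsilon^2Q_t/8)$ gives $P\{A,\ \zeta_\tau>\varepsilon\ell\}\le e^{-\varepsilon^2\ell/4}$. Therefore
$$P\{\tau\le t_0\}\le\delta+qL\big(e^{-\varepsilon\ell}+e^{-\varepsilon^2\ell/4}\big)\to0.$$

We can generate the normal outputs to the required precision and run the procedure for $t_0$ steps, cutting off its computation at a large multiple of the expected time. Repeating this a constant number of times distinguishes YES from NO in randomized polynomial time. ∎

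## 7 CONCLUDING REMARKS

Under common random numbers, constraints have a computational price. For normal output with known covariance, and assuming NP $\not\subseteq$ BPP, the worst-case price on regular instances equals the number of outputs per system. It applies both to the error rate of a static law and to the high-confidence sample size of a sequential procedure. When all outputs share one correlation pattern, the familiar scores combine into a determinantal law that is asymptotically optimal on regular instances.

Three questions remain. The exact threshold for (C) without regularity is open within the additive gap $2\sqrt{(m+1)/\pi}$. Our hard instances use a constant $\chi$ that grows as the threshold is approached, so the threshold for a given moderate $\chi$ is unknown. Finally, the algorithmic results assume a known covariance and equal simulation costs, and we have not determined the thresholds without those assumptions.
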